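# When Is Privacy Noise Asymptotically Negligible? A Characterization and a Black-Box Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which estimators can be made differentially private with noise that is negligible next to their statistical error. We consider estimators built from i.i.d. records that converge at a regularly varying rate and change little when a vanishing random fraction of the records is dropped. For these, negligible noise is possible under a given distribution exactly when the sensitivity between *typical* adjacent databases is negligible. The criterion is the same for every $\epsilon>0$ and $\delta<1$.

In fixed dimension, a purely private black-box mechanism reproduces, up to any prescribed tolerance, every such estimator that meets the criterion and has an atomless limit law. The mechanism has one accuracy parameter and is given no bounds, model or rate. The tolerance can be removed if any bound is known on how fast the typical sensitivity vanishes. It cannot be removed in general: for fixed $\epsilon$ and $\delta_n\to0$, no $(\epsilon,\delta_n)$-private estimator shares the limit law of the sample mean under every distribution of finite variance.

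## 1 Introduction

Differential privacy (DP) (Dwork et al., 2006) protects individuals by randomizing what is published about them. A statistician hopes that in large samples this randomization disappears inside the sampling error, so that the usual limit theory remains valid.

That hope is not automatic. Awan et al. (2019) showed that the exponential mechanism typically adds noise of the same order as the sampling error. Reimherr and Awan (2019) responded with the $K$-norm gradient mechanism (KNG), whose noise is $O_p(n^{-1})$ for smooth, strongly convex objectives with bounded gradient sensitivity. They suggested that these assumptions could be weakened, and asked about multiple minima and infinite dimensional parameters. Smith (2011) had earlier matched the limit law of asymptotically normal statistics with bounded range, bias $O(1/n)$ and bounded standardized third moments. Chaudhuri and Hsu (2012) and Avella-Medina (2021) tied the question to bounded influence functions. Behind this work lies a more basic question: for which estimators can *any* mechanism achieve negligible noise?

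We give three results for i.i.d. records and regularly varying rates.

1. **A characterization (Theorem 3.3).** Consider an estimator, with values in a separable Banach space, that is continuous in the sample size. It admits negligible noise under a distribution $P$ if and only if its sensitivity is negligible on a set of databases with probability tending to one. Convexity, smoothness, normality and the $\sqrt n$ rate play no role.
2. **A mechanism that does not know $P$ (Theorem 3.5).** In $\mathbb R^d$, every estimator with this sensitivity property and an atomless limit law can be reproduced under pure DP, to any tolerance, by evaluating it on subsamples. For a given dimension, $\epsilon$ and tolerance, one mechanism serves all asymptotically linear estimators of finite nonzero variance. In infinite dimensions a similar conclusion holds given the rate and a private pilot estimate that attains it (Theorem 3.4).
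3. **The tolerance is necessary (Theorem 3.7).** For fixed $\epsilon$ and $\delta_n\to0$, a private mean estimator that is exactly efficient under all finitely supported distributions is not even $\sqrt n$-consistent under some distribution of finite variance.

At a high level, we would like to release the estimator computed on a random subsample containing most of the records, after a fine random rounding. We compute the law of that release and force its logarithm to have small sensitivity. The key observation is that the subsample avoids any given $k$ records with probability bounded away from zero. Hence even an adversarial deletion of $k$ records leaves the subsample typical, and the correction becomes asymptotically invisible.

Several ingredients come from earlier work. The correction is a Lipschitz extension over subsets of the data, in the spirit of Cummings and Durfee (2020) and Linder et al. (2025). The latter paper is the closest on black-box privatization. Its error depends on the behavior of the statistic on *all* large subsets of the data, which an $o_p$ expansion does not control. That line of work continues in Steinke and Steinke (2025), Brown et al. (2026) and Afzali et al. (2026). Subsampling is a known source of stability (Thakurta and Smith, 2013; Soloff et al., 2024). Our pilot combines subsample-and-aggregate (Nissim et al., 2007) with successive refinement (Biswas et al., 2020). Our lower bound iterates a rare-atom perturbation of the kind used by Barber and Duchi (2014) for minimax bounds, and produces one fixed distribution.

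Section 2 gives background and the necessary condition. Section 3 presents the mechanism and the main theorems. Section 4 contains examples and Section 5 concludes. Longer proofs are in Section 6.

## 2 Differential Privacy Background

Databases $D,D'\in\mathcal X^n$ are *adjacent* if they differ in at most one coordinate. A mechanism is a Markov kernel $\{\mu_D\}$.

**Definition 2.1.** A mechanism is $(\epsilon,\delta)$-DP if $\mu_D(B)\le e^\epsilon\mu_{D'}(B)+\delta$ for all adjacent $D,D'$ and measurable $B$. It is $\epsilon$-DP if $\delta=0$.

Pure privacy parameters add under adaptive composition. For databases differing in $K$ records, $\mu_D(B)\le e^{K\epsilon}(\mu_{D'}(B)+K\delta)$.

**Proposition 2.2 (McSherry and Talwar, 2007).** Let $\nu$ be a finite nonzero measure. Let $u_D$ be bounded measurable functions with $|u_D-u_{D'}|\le\epsilon/2$ for adjacent $D,D'$. Then sampling proportionally to $e^{u_D}d\nu$ is $\epsilon$-DP.

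An *estimator* $T$ is a sequence of measurable maps $T_n:\mathcal X^n\to\Theta$, where $\Theta$ is a separable Banach space. In utility statements $D\sim P^n$. Privacy is always required for all databases.

**Definition 2.3.** $T_n$ has *typical sensitivity* $(\Delta,\beta)$ under $P$ if there is a measurable $G\subset\mathcal X^n$ with $P^n(G)\ge1-\beta$ such that
$$\|T_n(D)-T_n(D')\|\le\Delta\quad\text{for all adjacent }D,D'\in G.$$
Given a rate $r_n$, we call $T$ *stable* under $P$, with *modulus* $a_n\to0$, if $T_n$ has typical sensitivity $(O(a_nr_n),O(a_n))$.

Both databases must lie in $G$, so this is much weaker than a bound on local sensitivity. It is related to restricted sensitivity (Blocki et al., 2013) and almost-everywhere stability (Kutin and Niyogi, 2002).

**Proposition 2.4.** Suppose $\tilde\theta$ is $(\epsilon,\delta)$-DP with $\delta<1$, and $\Pr(\|\tilde\theta-T_n(D)\|>t)\le\beta$. Then $T_n$ has typical sensitivity $(2t,\beta/c)$, where $c=(1-\delta)/(1+e^\epsilon)$.

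*Proof.* Let $B_D$ be the closed ball of radius $t$ about $T_n(D)$, and let $G=\{D:\mu_D(B_D)>1-c\}$. Markov's inequality gives $P^n(G^c)\le\beta/c$. If adjacent $D,D'\in G$ had disjoint balls, then $1-c<\mu_D(B_D)\le e^\epsilon c+\delta=1-c$, a contradiction. ∎

## 3 The Subsample Density Mechanism

Let $F\subset\Theta$ be finite. An *$(L,\lambda)$-rounding* assigns to each $y\in\Theta$ a probability vector $\kappa(y,\cdot)$ on $F$ such that
$$\kappa(y,f)\ge e^{-L},\qquad|\log\kappa(y,f)-\log\kappa(y',f)|\le\lambda\|y-y'\|.$$

Fix positive integers $k\ge2L/\epsilon$ and $m\le n-2k$. For an injection $\sigma:[m]\to[n]$, write $D_\sigma=(D_{\sigma(1)},\dots,D_{\sigma(m)})$. For $J\subset[n]$ with $|J|\le k$, let $p_J(f)$ be the average of $\kappa(T_m(D_\sigma),f)$ over all injections whose range avoids $J$. Thus $p_\emptyset$ is the law of the rounded subsample estimate.

**Theorem 3.1 (Subsample Density Mechanism, SDM).** For any estimator $T$, define
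$$u_D(f)=\max_{I\subset[n],\ |I|\le k}\Big[\min_{J\supset I,\ |J|=k}\log p_J(f)-\frac\epsilon2|I|\Big].$$
Releasing $f\in F$ with probability proportional to $e^{u_D(f)}$ satisfies $\epsilon$-DP.

*Proof.* Taking $I=\emptyset$ shows that $u_D\ge-L$ for every $D$. Let $D,D'$ differ in record $i$, and let $I$ attain the maximum for $u_D(f)$.

If $|I|=k$, then $u_D(f)\le-\epsilon k/2\le-L\le u_{D'}(f)$. Otherwise $I\cup\{i\}$ is admissible. For every $J\supset I\cup\{i\}$, the value $p_J$ is the same under $D$ and $D'$, so $u_{D'}(f)\ge u_D(f)-\epsilon/2$. By symmetry, Proposition 2.2 applies. ∎

**Theorem 3.2 (Finite sample utility).** Suppose $T_m$ has typical sensitivity $(\Delta,\beta)$ under $P$, and put $\eta=1-m/n$. There is a function $b\ge0$ with $\mathbb E\,b(D)\le\beta$ such that, for every $D$ and every $(L,\lambda)$-rounding, the law $\mu_D$ of SDM satisfies
$$\mathrm{TV}(\mu_D,p_\emptyset)\le2\lambda k\Delta+2(k+1)e^L(2/\eta)^k\,b(D).$$

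The mechanism does not use $\Delta$, $\beta$ or the set $G$.

We use one family of roundings. Given $h>0$ and an integer $q\ge2$, set
$$\kappa(y,f)\propto(h+\|y-f\|)^{-\alpha},\qquad\alpha=\log_2(q|F|).$$
By the triangle inequality, we may take $\lambda=2\alpha/h$ and $L=\log|F|+\alpha\log(1+\operatorname{diam}(F)/h)$. A point with $\|y-f\|>h+2\operatorname{dist}(y,F)$ has at most $2^{-\alpha}$ times the weight of the nearest point. Hence
$$\kappa\big(y,\{f:\|y-f\|>h+2\operatorname{dist}(y,F)\}\big)\le1/q.\tag{1}$$

For a fixed finite set $F_q$ and $h_q>0$, *SDM at level $q$ with center $z$ and scale $s$* uses
$$F=z+sF_q,\qquad h=sh_q,\qquad m=\lfloor(1-1/q)n\rfloor,\qquad k=\lceil2L/\epsilon\rceil.$$
Here $L$ and $k$ do not depend on $z$, $s$ or $n$. Whenever $n$ is too small for one of our mechanisms to be defined, it releases $0$.

### 3.1 Asymptotic Properties

Below, $\sigma$ is a uniformly random injection, independent of $D$. We use two assumptions.

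* **(A1)** The sequence $(T_n-\theta^*)/r_n$ is tight for some $\theta^*\in\Theta$ and some regularly varying $r_n>0$, such as $n^{-1/2}$ or $n^{-1/3}$.
* **(A2)** $T_m(D_\sigma)-T_n(D)=o_p(r_n)$ whenever $m\le n$ and $m/n\to1$.

Assumption (A2) is a weak form of Anscombe's continuity in the sample size. A release $\tilde\theta$ has *negligible noise* if $\tilde\theta-T_n(D)=o_p(r_n)$.

**Theorem 3.3 (Characterization).** Under (A1) and (A2), the following are equivalent, where the mechanisms may depend on $P$.

* (a) For some $\epsilon<\infty$ and $\delta<1$, a sequence of $(\epsilon,\delta)$-DP mechanisms has negligible noise under $P$.
* (b) $T$ is stable under $P$.
* (c) For every $\epsilon>0$, a sequence of $\epsilon$-DP mechanisms has negligible noise under $P$.

The next two theorems remove the knowledge of $P$, and they do not need (A2). Say that $\tilde\theta$ *imitates $T$ within $\gamma$* if it can be coupled with $(D,\sigma)$, for some $m\ge(1-\gamma)n$, so that
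$$\limsup_{n\to\infty}\Pr\big(\|\tilde\theta-T_m(D_\sigma)\|>\gamma r_n\big)\le\gamma.$$
Say that it *imitates $T$ exactly* if $m/n\to1$ and $\tilde\theta-T_m(D_\sigma)=o_p(r_n)$. Since $D_\sigma\sim P^m$, exact imitation preserves the limit law of $T$. Under (A2) it also gives negligible noise.

**Theorem 3.4 (From the right rate to the right law).** Assume (A1) and stability. Let $z_n$ be an $\epsilon'$-DP pilot with $(z_n-\theta^*)/r_n$ tight. Let $F_q$ be the first $q$ points of a dense sequence of distinct points of $\Theta$, and let $h_q=1/q$. Then SDM at level $q$ with center $z_n$ and scale $r_n$ is $(\epsilon+\epsilon')$-DP, and:

1. For each $\gamma>0$, it imitates $T$ within $\gamma$ for all sufficiently large fixed $q$.
2. It imitates $T$ exactly along a sequence $q_n\to\infty$ determined by $\epsilon$, the sets $F_q$ and the modulus $a_n$.

In finite dimensions, the pilot and the scale can be obtained from $T$ itself.

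**Theorem 3.5 (A black-box mechanism).** Let $\Theta=\mathbb R^d$. For each $\epsilon>0$ and $q\ge2$ there is a mechanism $\mathcal A_q$ that only evaluates $T$ on subsamples and is $\epsilon$-DP for every $T$. Suppose that $(T_n-\theta^*)/r_n$ converges in law to an atomless $Z$, that $r_n$ is regularly varying, and that $T$ is stable under $P$.

1. For each $\gamma>0$, $\mathcal A_q$ imitates $T$ within $\gamma$ for all $q\ge q_0$. The threshold $q_0$ depends only on $\gamma,d,\epsilon$, the index of $r_n$ and the law of $Z$. If $r_n\propto n^{-1/2}$ and $Z$ is centered Gaussian, scaled so that $\mathbb E\|Z\|^2=1$, then $q_0$ depends only on $\gamma,d,\epsilon$.
2. For each $a_n\to0$ there is $q_n\to\infty$, depending only on $(a_n),d,\epsilon$, such that $\mathcal A_{q_n}$ imitates $T$ exactly for every such pair $(T,P)$ with modulus $a_n$.

By Proposition 2.4, the stability hypothesis holds whenever any private mechanism has negligible noise, even one that knows $P$ and has $\epsilon=100$ and $\delta=0.99$.

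**Remark 3.6.** For fixed $q$, $O(\log^2n)$ evaluations of $T$ suffice. The pilot in Section 6.3 uses that many. In SDM, draw $\lceil\log^2n\rceil$ injections independently of the data, and define $p_J$ using those that avoid $J$. If there are none, let $p_J$ be uniform. The privacy proof is unchanged. Each injection avoids $J$ with probability at least $(2q)^{-k}$. Hoeffding's inequality and a union bound over at most $n^k|F|$ pairs $(J,f)$ show that all the $\log p_J(f)$ change by $o_p(1)$ uniformly.

Part 1 of Theorem 3.5 cannot be improved to exact imitation, even for the sample mean.

**Theorem 3.7 (Exact efficiency is unattainable).** Let $M_n$ be real-valued $(\epsilon,\delta_n)$-DP estimators on $\mathbb R^n$, with $\epsilon$ fixed and $\delta_n\to0$. Suppose that
$$\sqrt n\,(M_n-\mathbb E_PX)\Rightarrow N(0,\operatorname{Var}_PX)$$
for every nondegenerate, finitely supported $P$. Then there is a $P$ of finite variance under which $\sqrt n\,(M_n-\mathbb E_PX)$ is not tight.

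## 4 Examples

### 4.1 Mean Estimation, Linear Regression and Quantile Regression

**Proposition 4.1.** Let $\Theta$ be a separable Hilbert space, and suppose
$$T_n=\theta^*+\frac1n\sum_{i=1}^n\varphi(X_i)+R_n,\qquad R_n=o_p(n^{-1/2}),\quad\mathbb E\varphi=0,\quad\mathbb E\|\varphi\|^2<\infty.$$
Then (A1), (A2) and stability hold with $r_n=n^{-1/2}$.

*Proof.* The central limit theorem gives (A1). The averages of $\varphi$ over $D_\sigma$ and $D$ have mean squared distance $(1/m-1/n)\mathbb E\|\varphi\|^2$, which gives (A2). For $a_n\to0$ slowly enough, the set
$$G=\{\|R_n\|\le a_n/\sqrt n,\ \ \max_i\|\varphi(X_i)\|\le a_n\sqrt n\}$$
has probability at least $1-a_n$. Adjacent members of $G$ have estimates within $4a_n/\sqrt n$. ∎

This covers the mean, least squares, geometric medians, quantile regression, maximum likelihood and semiparametric estimators whenever their usual linear expansions hold. No bound on the data or on the influence function is needed, and $T_n$ need not have any moments.

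For the real-valued mean, the boundary is sharp. Fix any positive increasing function $w\to\infty$, and consider all $P$ with $\mathbb E[X^2w(|X|)]<\infty$. Markov's inequality shows that they share the modulus
$$a_n=\max\{n^{-1/4},\,w(n^{1/4}/2)^{-1/3}\}.$$
So one $\epsilon$-DP estimator has the limit law of the sample mean under all nondegenerate members of this class. Theorem 3.7 shows that this fails for $w\equiv1$.

### 4.2 Multiple Minima and Nonstandard Rates

Let $T_n\in\mathbb R^d$ approximately minimize $\ell_n(\theta;D)=\sum_ig(X_i,\theta)$. The objective may be discontinuous and have many local minima. Put
$$Z_n(u)=c_n\big[\ell_n(\theta^*+r_nu;D)-\ell_n(\theta^*;D)\big],\qquad\hat u_n=(T_n-\theta^*)/r_n.$$
We assume that the suprema involved are measurable.

**Proposition 4.2.** Suppose $c_n$ and $r_n$ are positive and regularly varying, $\hat u_n$ is tight, and $Z_n(\hat u_n)\le\inf Z_n+o_p(1)$. Suppose $Z_n$ converges in law, uniformly on compact sets, to a Gaussian process $\mathbb G$ with continuous paths and an almost surely unique minimizer. Then (A1), (A2) and stability hold.

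These are essentially the hypotheses of the argmax theorem (van der Vaart, 1998, Section 5.9). Theorem 3.5 applies when the minimizer of $\mathbb G$ has an atomless law. An example is Chernoff's mode estimator, which has rate $n^{-1/3}$ and a non-normal limit (Kim and Pollard, 1990).

### 4.3 The Sample Maximum

Let $P$ be uniform on $[0,1]$, $T_n=\max_iX_i$ and $r_n=1/n$. Form $D'$ by replacing the largest record with a fresh draw. The density of $D'$ at $y$ is
$$\sum_i\big(1-\max_{j\ne i}y_j\big)\le n(1-y_{(n-1)}),$$
whose second moment under $P^n$ is at most $6$. By Cauchy–Schwarz, $P^n(G_n)\to1$ implies $\Pr(D\in G_n,\ D'\in G_n)\to1$.

However, $n(T_n(D)-T_n(D'))$ converges to an exponential law. So $T$ is not stable, and no mechanism with fixed $\epsilon<\infty$ and $\delta<1$ has negligible noise.

## 5 Conclusions

Under (A1) and (A2), the only obstruction to negligible noise at a given distribution is the influence of single records between typical databases. For stable estimators in fixed dimension with atomless limits, the asymptotic cost of privacy can be made arbitrarily small without knowing the model. Over all distributions of finite variance, it cannot be made zero.

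This generality has a price. We do not recover the $O_p(n^{-1})$ noise of KNG, and our constants grow quickly with the dimension and the accuracy. Although few evaluations of $T$ are needed, computing $u_D$ directly takes time $n^{O(k)}$. A practical version of the mechanism, and a characterization in growing dimension, remain open.

## 6 Proofs

### 6.1 Proof of Theorem 3.2

Let $G\subset\mathcal X^m$ witness the typical sensitivity, and put $b(D)=\Pr_\sigma(D_\sigma\notin G)$. Since $D_\sigma\sim P^m$, we have $\mathbb E\,b(D)\le\beta$.

Fix $D$ and $J=\{i_1,\dots,i_k\}$, and let $J_t=\{i_1,\dots,i_t\}$. Draw a uniform injection $\sigma_0$. If $i_t$ is not in the range of $\sigma_{t-1}$, set $\sigma_t=\sigma_{t-1}$. Otherwise obtain $\sigma_t$ by replacing $i_t$ with a uniformly chosen unused index outside $J_t$. The law of $\sigma_t$ is invariant under permutations of $[n]\setminus J_t$, so it is uniform over the injections avoiding $J_t$.

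A uniform injection avoids $J_t$ with probability
$$\prod_{j=0}^{t-1}\frac{n-m-j}{n-j}\ge(\eta/2)^k.$$
Therefore $\Pr(D_{\sigma_t}\notin G)\le(2/\eta)^kb(D)$. Put $b'=(k+1)(2/\eta)^kb(D)$, which does not depend on $J$. With probability at least $1-b'$, all of $D_{\sigma_0},\dots,D_{\sigma_k}$ lie in $G$. Consecutive ones are adjacent, so on this event
$$\|T_m(D_{\sigma_k})-T_m(D_{\sigma_0})\|\le k\Delta.$$

The two properties of the rounding now give
$$p_J(f)\le e^{\lambda k\Delta}p_\emptyset(f)+b'\le(e^{\lambda k\Delta}+e^Lb')\,p_\emptyset(f).$$
The same holds with $J$ and $\emptyset$ exchanged. Hence, for all $J$ and $f$,
$$|\log p_J(f)-\log p_\emptyset(f)|\le\zeta:=\lambda k\Delta+e^Lb'.$$
By its definition, $u_D(f)$ lies between $\min_J\log p_J(f)$ and $\max_J\log p_J(f)$. So $\mu_D\ge e^{-2\zeta}p_\emptyset$, and the total variation distance is at most $2\zeta$. ∎

For SDM at level $q$ we have $\eta\ge1/q$. Thus, simultaneously for all centers $z$ and scales $s$,
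$$\mathrm{TV}(\mu_D,p_\emptyset)\le K_q\big(\Delta/s+b(D)\big),\tag{2}$$
where $K_q$ depends only on $q,\epsilon,F_q,h_q$. In particular, $z$ and $s$ may depend on $D$. Given $(D,z,s)$, we can couple the output with a draw from $\kappa(T_m(D_\sigma),\cdot)$ so that they differ with probability at most the right side of (2).

### 6.2 Proofs of Theorems 3.4 and 3.3

*Proof of Theorem 3.4.* Privacy follows by composition.

For large $n$ we have $m\in[n/3,n]$, and $r_m/r_n$ is bounded on this range by regular variation. So $(T_m(D_\sigma)-z_n)/r_n$ is tight, uniformly in $q$. Given $\gamma>0$, choose a compact set $C$ that contains it with probability at least $1-\gamma/2$. Then
$$e_q=1/q+2\sup_{y\in C}\operatorname{dist}(y,F_q)\to0\quad\text{as }q\to\infty.$$
Write $\bar a_n=\sup_{m\ge n/3}a_m$. By (1) and (2),
$$\Pr\big(\|\tilde\theta-T_m(D_\sigma)\|>e_qr_n\big)\le\gamma/2+1/q+K_q\,O(\bar a_n),$$
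with an implied constant independent of $q$. This proves part 1.

For part 2, let $q_n\to\infty$ so slowly that $K_{q_n}\bar a_n\to0$ and $n-m\ge2k$. This choice does not depend on $\gamma$, which was arbitrary. ∎

*Proof of Theorem 3.3.* Under (a), there is $a_n\to0$ with $\Pr(\|\tilde\theta-T_n\|>a_nr_n)\le a_n$. Proposition 2.4 gives (b). Under (b), apply part 2 of Theorem 3.4 with the constant pilot $z_n=\theta^*$ and $\epsilon'=0$. Together with (A2), this gives (c). Clearly (c) implies (a). ∎

### 6.3 Proof of Theorem 3.5

The pilot estimates a location and a scale together. Regard the pair as a point of the hyperbolic half-space $\mathbb H=\mathbb R^d\times(0,\infty)$, whose metric is given by
$$\cosh\rho\big((z,s),(z',s')\big)=1+\frac{\|z-z'\|^2+(s-s')^2}{2ss'}.$$
We use the following standard facts.

* The maps $(z,s)\mapsto((z-\theta)/r,\,s/r)$ are isometries.
* $\rho((z,s),(z,s'))=|\log(s/s')|$.
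* If the distance is at most $R$, then $e^{-R}\le s/s'\le e^R$ and $\|z-z'\|\le e^Rs$.
* With $v$ the hyperbolic volume, $c_d=\int e^{-(d+1)\rho(x,o)}dv(x)\big/v(B(o,1))$ is finite and independent of $o$.

**The mechanism.** Let $j_n=\lceil2\log_2\log n\rceil$ and $x_{j_n+1}=(0,1)$. For $j=j_n,j_n-1,\dots,q$, take $2^j$ pairs of blocks of $n_j=\lfloor n/2^{j+1}\rfloor$ records, with all blocks at that level disjoint. If $T_{n_j}$ takes the values $V_i,V_i'$ on pair $i$, put $w_i=(V_i,\|V_i-V_i'\|)$. When $V_i=V_i'$, regard $w_i$ as infinitely far from every point. Define
$$N_j(x)=\#\{i:\rho(w_i,x)>j\},\qquad\epsilon_j=\frac{\epsilon}{2j(j+1)},$$
and draw $x_j$ proportionally to
$$\exp\{-\epsilon_jN_j(x)/2-(d+1)\rho(x,x_{j+1})\}\,dv(x).$$
One record changes $N_j$ by at most one. By Proposition 2.2 and composition, $(z,s)=x_q$ is $\epsilon/2$-DP.

Finally, run SDM at level $q$ with budget $\epsilon/2$, center $z$ and scale $s$. Take $h_q=e^{-q^2}/(3q)$, and let $F_q$ be a finite $h_q$-net of the ball of radius $(q+1)e^{q^2}$. The resulting mechanism $\mathcal A_q$ is $\epsilon$-DP.

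**Accuracy of the pilot.** Put $o_j=(\theta^*,r_{n_j})$ for $-1\le j\le j_n$, so that $o_{-1}=(\theta^*,r_n)$. The block sizes tend to infinity uniformly in $j$. An independent copy $Z'$ of $Z$ satisfies $Z'\ne Z$ almost surely. By weak convergence and regular variation, there is therefore a constant $C$ such that, for all large $n$ and all levels $j$,
$$\Pr(\rho(w_i,o_j)>C)\le1/10,\qquad\rho(o_j,o_{j-1})\le C.$$
The constant $C$ depends only on the law of $Z$ and the index of $r_n$. Regular variation also gives $\rho(o_{j_n},(0,1))=O(\log n)$.

Assume $q\ge C+1$. By Hoeffding's inequality, except with probability $e^{-2^j/25}$, at least three quarters of the $w_i$ at level $j$ lie within $C$ of $o_j$. On this event $N_j\le2^j/4$ on $B(o_j,1)$, while $N_j\ge3\cdot2^j/4$ outside $B(o_j,2j)$. Consequently,
$$\Pr\big(\rho(x_j,o_j)>2j\mid D,x_{j+1}\big)\le c_d\exp\big\{-\epsilon_j2^j/4+(d+1)\big(1+\rho(o_j,x_{j+1})\big)\big\}.$$

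For $j=j_n$ this tends to zero, since $\epsilon_j2^j$ has order $\log^2n/(\log\log n)^2$. For smaller $j$, success at level $j+1$ gives $\rho(o_j,x_{j+1})\le2(j+1)+C\le3j+1$. The total failure probability is thus at most
$$o(1)+\sum_{j\ge q}\Big[e^{-2^j/25}+c_d\,e^{-\epsilon_j2^j/4+(d+1)(3j+2)}\Big].$$
The sum is at most $1/q$ once $q$ is large in terms of $d$ and $\epsilon$. The $o(1)$ term does not depend on $q\le j_n$. On success, for $q$ large in terms of $C$,
$$\rho\big((z,s),(\theta^*,r_n)\big)\le2q+(q+1)C\le q^2.$$
Hence $e^{-q^2}\le s/r_n\le e^{q^2}$ and $\|z-\theta^*\|\le e^{q^2}s$.

**Accuracy of the output.** Suppose the pilot succeeds and $\|T_m(D_\sigma)-\theta^*\|\le qr_n$. Then $\|T_m(D_\sigma)-z\|\le(q+1)e^{q^2}s$, so $T_m(D_\sigma)$ is within $sh_q$ of $z+sF_q$. By (1), the rounding error exceeds $3sh_q\le r_n/q$ with probability at most $1/q$. Combining this with (2),
$$\Pr\big(\|\tilde\theta-T_m(D_\sigma)\|>r_n/q\big)\le\frac2q+\Pr\big(\|T_m-\theta^*\|>qr_n\big)+e^{q^2}K_q\,O(\bar a_n)+o(1).\tag{3}$$

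For $q$ large in terms of the index, $r_m/r_n\le2$ eventually. The limit superior of (3) is then at most $2/q+\Pr(\|Z\|\ge q/2)$, which proves the first assertion of part 1.

If $Z$ is centered Gaussian with $\mathbb E\|Z\|^2=1$, then $\Pr(\|Z\|\ge x)\le x^{-2}$. Also, some projection of $Z-Z'$ on a unit vector is normal with variance at least $2/d$. So $C$ can be chosen to depend only on $d$, which completes part 1.

For part 2, let $q_n\to\infty$ so slowly that $q_n\le j_n$, $n-m\ge2k$ and $e^{q_n^2}K_{q_n}\bar a_n\to0$. Every term on the right of (3) then tends to zero. ∎

### 6.4 Proof of Theorem 3.7

Write $\mu(P)$ for the mean of $P$, and put $W_n=\sqrt n\,(M_n-\bar X_n)$.

**Step 1: efficiency forces negligible noise.** Fix a finite support with at least two points. Draw $P$ uniformly from the simplex of laws on it, and then draw $D\sim P^n$. Let $\tau=\operatorname{Var}_PX$.

The posterior is Dirichlet, so the conditional law of $\sqrt n(\mu(P)-\bar X_n)$ given $D$ converges weakly, in probability, to $N(0,\tau)$. Also, $W_n$ is independent of $P$ given $D$. The functions $x\mapsto e^{-(w-x)^2}$ are uniformly bounded and uniformly Lipschitz. It follows that
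$$\mathbb E\,e^{-n(M_n-\mu(P))^2}=\mathbb E\,H_\tau(W_n)+o(1),\qquad H_\tau(w)=\frac{e^{-w^2/(1+2\tau)}}{\sqrt{1+2\tau}}.$$
By hypothesis and dominated convergence, the left side tends to $\mathbb E\,H_\tau(0)$. Since $\tau$ is bounded, $W_n\to0$ in probability. Therefore, for every nonempty relatively open subset $U$ of the simplex,
$$\inf_{P'\in U}\Pr\nolimits_{P'}(|W_n|>1)\to0.\tag{4}$$

**Step 2: one perturbation.** For a discrete signed measure $Q$, let $\|Q\|_*=\sum_x(1+x^2)|Q\{x\}|$. Let $P$ be nondegenerate and finitely supported, with $\mathbb E_PX^2\le1/2$. Let $0<\omega\le1/4$ and $A>0$. We claim that there are $n\ge A$ and a finitely supported $P^+$ such that $\|P^+-P\|_*\le\omega$ and
$$\Pr\nolimits_{P^+}\big(\sqrt n\,|M_n-\mu(P^+)|\ge A\big)\ge3/4.\tag{5}$$

Choose an integer $k$ with $k^{-1/2}\le\omega/4$ and $k^{1/4}\ge A+12$. By (4), we can choose $n\ge\max\{A,k^2,12k/\omega\}$ and a finitely supported $P'$ with $\|P'-P\|_*\le\omega/2$ such that
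$$e^{10k\epsilon}\big[\Pr\nolimits_{P'}(|W_n|>1)+10k\delta_n\big]\le1/10.$$
Let $P^+$ be the mixture giving weight $1-k/n$ to $P'$ and weight $k/n$ to the point $k^{-3/4}\sqrt n$. Since $\mathbb E_{P'}X^2\le1$,
$$\|P^+-P'\|_*\le3k/n+k^{-1/2}\le\omega/2,\qquad\sqrt n\,\big(\mu(P^+)-\mu(P')\big)\ge k^{1/4}-1.$$

Couple $D^+\sim(P^+)^n$ and $D'\sim(P')^n$ so that they differ in at most a Binomial$(n,k/n)$ number of records. This number exceeds $10k$ with probability at most $1/10$. Apply group privacy conditionally on $(D',D^+)$ and average, to get
$$\Pr\big(\sqrt n\,|M_n(D^+)-\bar X_n(D')|>1\big)\le2/10.$$
Chebyshev's inequality gives $\sqrt n\,|\bar X_n(D')-\mu(P')|\le10$ with probability at least $0.99$. Hence $\sqrt n\,|M_n(D^+)-\mu(P^+)|\ge k^{1/4}-12$ with probability at least $0.79$. This proves (5).

**Step 3: one distribution.** Let $P_1$ be uniform on $\{-1/2,1/2\}$. Obtain $P_{i+1}$ and $n_i$ from $P_i$ by Step 2, with $A=i$ and
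$$\omega_i=2^{-i-2}/\max\{1,n_1,\dots,n_{i-1}\}.$$
Since $\sum_i\omega_i\le1/4$, every $P_i$ meets the hypotheses of Step 2. The $P_i$ converge in $\|\cdot\|_*$ to a law $P$ of finite variance, and $\|P-P_{i+1}\|_*\le1/(8n_i)$.

Thus the $n_i$-fold products of $P$ and $P_{i+1}$ are within $1/8$ in total variation, and their means differ by at most $1/(8n_i)$. By (5), for every $i$,
$$\Pr\nolimits_P\big(\sqrt{n_i}\,|M_{n_i}-\mu(P)|\ge i-1\big)\ge1/2.$$
So the sequence is not tight. ∎

### 6.5 Proof of Proposition 4.2

Assumption (A1) is part of the hypothesis. Fix $\gamma>0$. Choose a closed ball $K$ about $0$ such that each of $\hat u_n$ and the minimizer of $\mathbb G$ lies in $K/2$ with probability at least $1-\gamma$.

By continuity and uniqueness, we can choose $\zeta>0$, and then a map $\pi$ from $K$ to a finite subset $K_0$, so that with probability at least $1-3\gamma$,
$$\operatorname{diam}\{u\in K:\mathbb G(u)\le\min_K\mathbb G+2\zeta\}\le\gamma,\qquad\sup_K|\mathbb G-\mathbb G\circ\pi|\le\zeta/20.$$
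Apply the portmanteau theorem to the open $\zeta/100$-neighborhood of this set of paths. With probability at least $1-3\gamma-o(1)$,
$$\operatorname{diam}\{u\in K:Z_n(u)\le\inf_KZ_n+\zeta\}\le\gamma,\qquad\sup_K|Z_n-Z_n\circ\pi|\le\zeta/10.\tag{6}$$

*Stability.* For fixed $u$, $Z_n(u)$ is a sum of $n$ i.i.d. terms with a normal limit. Its largest term in absolute value therefore tends to zero in probability (Kallenberg, 2002, Theorem 5.15). Let $G_n$ be the set of databases on which:

* (6) holds and $\hat u_n\in K$;
* $Z_n(\hat u_n)\le\inf Z_n+\zeta/10$;
* every term of $Z_n(u)$, for $u\in K_0$, is at most $\zeta/20$ in absolute value.

Then $P^n(G_n)\ge1-4\gamma-o(1)$. For adjacent $D,D'\in G_n$, the two processes satisfy $\sup_K|Z_n-Z_n'|\le3\zeta/10$. So $Z_n(\hat u_n')\le\inf_KZ_n+7\zeta/10$, and (6) gives $\|\hat u_n-\hat u_n'\|\le\gamma$. Letting $\gamma\to0$ slowly proves stability.

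*Assumption (A2).* Let $m/n\to1$, and let $Z_{n,m}$ be the part of the sum $Z_n$ indexed by the range of $\sigma$. Evaluating $Z_m$ on $D_\sigma$, we have
$$Z_{n,m}(u)=(c_n/c_m)\,Z_m(ur_n/r_m).$$
Both ratios tend to one. So $Z_{n,m}$ is asymptotically equicontinuous on $K$, and $(T_m(D_\sigma)-\theta^*)/r_n$ minimizes it up to $o_p(1)$.

For fixed $u$, let $\phi_n$ be the characteristic function of one term. Since $\phi_n^n$ converges locally uniformly to a nonvanishing limit, $\phi_n^{n-m}\to1$. Thus $Z_n(u)-Z_{n,m}(u)\to0$ in probability, and equicontinuity makes this uniform on $K$. By (6), the two approximate minimizers are within $\gamma$ with probability at least $1-5\gamma-o(1)$. Since $\gamma$ was arbitrary, (A2) follows. ∎
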